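# Co-Training Halfspaces by Contrast: A Sharp Threshold for Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a learner that receives web pages paired with the text of links to them, and no labels. Each of the two views determines a hidden label through an unknown halfspace. Efficient algorithms are known when the views are independent given the label. They are also known when the views are weakly dependent and the data are centered on the separating hyperplane, with a margin. We determine how much dependence can be tolerated on *arbitrary* distributions. Suppose class $\ell$ has probability $p_\ell$, and a fraction $\lambda_\ell$ of its pairs have independent views. If $\lambda_\ell>p_\ell$ for both classes, we learn both halfspaces, up to a common sign, in polynomial time from unlabeled pairs. If $\lambda_\ell<p_\ell$ for either class, statistical query algorithms need superpolynomial resources. The algorithm adapts the objective of Interaction-Grounded Learning, which finds a latent bit by contrasting real data with an uninformed baseline.

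## 1 Introduction

In *co-training* (Blum and Mitchell, 1998), every example has two views, and either view determines the label. The views may be a page and a link, or a recording and a video. The hope is that agreement between the views can replace labeled data.

For halfspaces, Balcan and Blum (2010) showed that unlabeled pairs and one labeled example suffice in polynomial time, on any distribution, if the views are independent given the label. That assumption is strong, and Blum and Balcan (2007) posed the problem of weakening it while keeping efficiency. The best answer we know is due to Blum and Mansour (2017). They need only *weak dependence*, meaning that some fraction of each class has independent views. However, they require homogeneous halfspaces, an inverse-polynomial margin, and data whose center of mass is the origin. The problem for arbitrary distributions has remained open.

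We approach it through an idea from Interaction-Grounded Learning (IGL; Xie, Langford, Mineiro and Momennejad, 2021). There, a learner discovers a latent reward by jointly choosing a policy and a decoder that separate its behavior from a bad baseline. Our baseline is the data with the views shuffled. We show that this contrast reveals the label whenever (I) both views are linearly separable, (II) each class is weakly dependent, and (III) the independent fraction of each class exceeds the probability of that class. Condition (III) turns out to be the threshold for efficient learning.

| Result | Independent fraction | Distributions | Conclusion |
|---|---|---|---|
| Balcan and Blum | $\lambda_\ell=1$ | arbitrary | polynomial time |
| Blum and Mansour | $\lambda_\ell>0$ | centered, with margin | polynomial time |
| **Theorem 2** | $\lambda_\ell>p_\ell$ for both classes | arbitrary | polynomial time |
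| **Theorem 3** | $\lambda_\ell<p_\ell$ for one class | with margin | superpolynomial for statistical queries |

### Our contribution

Section 2 defines the problem. Section 3 identifies the part of the IGL argument that survives dependence. It uses that part to find a set of pairs whose two views almost always have different labels.

Section 4 turns this set into accurate classifiers. For balanced classes, the algorithm tolerates any fraction below one half of adversarially coupled pairs, regardless of the dimension.

Section 5 proves a matching lower bound, in a query model that contains our algorithm. In that model, the centering hypothesis of Blum and Mansour cannot be dropped below the threshold.

## 2 Problem Definition

The learner receives independent pairs $(x,y)\in\mathbb R^d\times\mathbb R^d$ from a distribution $P$. There are unknown unit vectors $u,v$ and a hidden label $\ell\in\{+1,-1\}$ such that, almost surely,
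$$\ell\langle u,x\rangle\ge\sigma\|x\|>0,\qquad \ell\langle v,y\rangle\ge\sigma\|y\|>0. \tag{1}$$
A constant coordinate accommodates thresholds. Our running times depend only on $\log(1/\sigma)$. For separable data with $b$-bit coordinates this quantity is $\mathrm{poly}(d,b)$, so (1) is no restriction. Time is counted in real arithmetic operations, including square roots and exponentials.

Let $p_\ell$ be the probability of class $\ell$. Let $P_\ell$ be the law of $(x,y)$ in that class, with marginals $X_\ell$ and $Y_\ell$.

The goal is an *$\varepsilon$-accurate* pair of classifiers $(\pi,\psi)$. This means that, for one common sign $e\in\{\pm1\}$, both $P(\pi(x)\ne e\ell)$ and $P(\psi(y)\ne e\ell)$ are at most $\varepsilon$. The classifiers need not be halfspaces. Unlabeled data cannot determine $e$, and one labeled example determines it with probability at least $1-\varepsilon$.

We write $\mu[\phi]=\int\phi\,d\mu$. A *query to $\mu$ with tolerance $t$* submits a function $\phi$ with $|\phi|\le1$ and receives any number within $t$ of $\mu[\phi]$. A *$q$-wise statistical query* is a query to $P^{\otimes q}$ (Kearns, 1998; Blum, Kalai and Wasserman, 2003). It can be answered by averaging over fresh unlabeled pairs.

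## 3 Learning with Weak Dependence

**Assumption 1 (Weak dependence).** For each class, $P_\ell\ge\lambda_\ell\,X_\ell\otimes Y_\ell$ as measures.

In words, a pair of class $\ell$ has independent views with probability $\lambda_\ell$. Otherwise its views are coupled arbitrarily within the class, and the learner is not told which case occurred.

### 3.1 Proxy Learning Objective

Let $Q=\sum_{\ell,\ell'}p_\ell p_{\ell'}X_\ell\otimes Y_{\ell'}$ be the *shuffled baseline*. It is obtained by taking $x$ and $y$ from two independent pairs. Under conditional independence,
$$P-Q=p_+p_-\,(X_+-X_-)\otimes(Y_+-Y_-).$$
Consequently
$$P[\pi\psi]-Q[\pi\psi]=p_+p_-\,\Delta\pi\,\Delta\psi, \tag{2}$$
where $\Delta$ denotes the difference between the two class means. This is the factorization of Xie et al. (2021) in two-view notation: an observable contrast equals the product of two unobservable qualities.

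Under Assumption 1, equation (2) fails, since correlation inside a class can also produce contrast. Even when it holds, maximizing it over pairs of halfspaces is a nonconvex problem.

**The sign of the contrast.** Let $s(x,y)=\operatorname{sign}\langle u,x\rangle\operatorname{sign}\langle v,y\rangle$. Call a pair *matched* if $s=1$ and *mismatched* otherwise. Under conditional independence, $P-Q$ is positive on matched pairs and negative on mismatched ones. This sign pattern is all we need, and the next assumption preserves it.

**Assumption 2 (Gap).** There is a known $\gamma>0$ such that $\lambda_\ell\ge p_\ell+\gamma$ for both classes.

On pairs whose views both have label $\ell$, Assumption 1 gives $P\ge(\lambda_\ell/p_\ell)Q$. Hence
$$P=0\ \text{ on mismatched pairs},\qquad P\ge(1+\gamma)Q\ \text{ on matched pairs}. \tag{3}$$
Since $\lambda_\ell\le1$, Assumption 2 also gives $\lambda_\ell\ge p_\ell\ge\gamma$ for both classes.

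**Lifting.** Put $D=d^2$, $z=(x\otimes y)/(\|x\|\|y\|)$ and $w=u\otimes v$. By (1),
$$s\,\langle w,z\rangle\ge\sigma^2 . \tag{4}$$
All measures below are carried by pairs satisfying (4). The sign of the contrast is therefore a single halfspace in $\mathbb R^D$.

**The objective.** For a baseline distribution $Q'$ and a score $F(x,y)$, we decrease
$$\mathcal L(F)=P[e^{-F}]+Q'[e^{F}]. \tag{5}$$
To first order, this is $2$ minus the contrast $P[F]-Q'[F]$. The exponential makes it expensive to give a real pair a very low score. We also stop updating a pair once its score reaches a cap $c$. The cap limits what can be gained from correlation inside a class.

### 3.2 Finding Mismatched Pairs

**Theorem 1.** Let $c>0$ and $\tau\in(0,1)$. Let $Q'$ be a distribution with $P\ge e^{3c}Q'$ on matched pairs. There is a procedure $\mathrm{Contrast}(Q',c,\tau)$ that returns a set $R$ of pairs with
$$P(R)\le\tau,\qquad Q'(R)\ge(1-e^{-c})^2-\tau .$$
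It accesses $P$ and $Q'$ only through queries. Its running time, its inverse tolerance, and the time to test membership in $R$ are all $\mathrm{poly}(d,\log\frac1\sigma,\frac1\tau,\frac1c,e^c)$.

***Proof sketch.*** On pairs whose score is neither capped nor very low, the negative gradient of (5) is a signed measure with sign $s$. The following lemma finds a descent direction for any such measure.

**Lemma 1.** Let $\mu$ be a distribution and $\nu$ a finite signed measure with $s\nu\ge\beta\mu$, where $0<\beta\le1$. One can find a function $\phi$ with
$$|\phi|\le1,\qquad \nu[\phi]\ge\frac{\beta}{32D}.$$
This takes time $\mathrm{poly}(D,\log\frac1\sigma)$ and uses queries to $\mu$ and $\nu$ with tolerance $\beta/(64D^2)$.

Descent continues until almost every score is capped or very low. Since $\mathcal L\le\mathcal L(0)=2$ throughout, few real pairs have very low scores. Capping every score would cost about $e^c+e^{-c}>2$, so a noticeable part of the baseline has very low scores. That part is $R$. Full proofs are in Appendix A.1. ∎

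## 4 The Co-Training Algorithm

Theorem 1 finds some mismatched pairs, but they may occupy a small and atypical region. We spread them out by swapping. Take two real pairs $(x,y)$ and $(x',y')$. If $(x',y)$ is mismatched, then so is $(x,y')$. By weak dependence, the latter pair has a fair chance of being a typical mismatched pair. This gives a much worse baseline, and we contrast again.

**Algorithm 1 (Contrast, Swap, Anchor).**

*Input:* $\gamma,\sigma$ and $\varepsilon,\delta\in(0,1)$. Set $\zeta=\varepsilon\gamma^2/10$ and $\tau_2=\zeta\gamma^2/12$. The parameter $\tau_1$ is set in Appendix A.2.

1. Compute $R_1=\mathrm{Contrast}(Q,\ \frac13\log(1+\gamma),\ \tau_1)$.
2. For independent $(x,y),(x',y')\sim P$, let $\widetilde Q$ be the law of $(x,y')$ given $(x',y)\in R_1$.
3. Compute $R_2=\mathrm{Contrast}(\widetilde Q,\ \log\frac1{\tau_2},\ \tau_2)$.
4. Draw $\lceil\frac4\gamma\log\frac2\delta\rceil$ fresh *anchors* $(x_0,y_0)\sim Q$. Each defines a candidate pair of classifiers by
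$$\pi(x)=+1\iff(x,y_0)\in R_2,\qquad \psi(y)=-1\iff(x_0,y)\in R_2 .$$
5. For each candidate, estimate $P(\pi\ne\psi)$ and $P(\pi=1)$ to within $\zeta$. Return a candidate whose first estimate is at most $2\zeta$ and whose second lies in $[\gamma/2,\,1-\gamma/2]$.

### 4.1 Analysis of Algorithm 1

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 returns an $\varepsilon$-accurate pair with probability at least $1-\delta$. Its running time and its number of unlabeled pairs are
$$\mathrm{poly}\big(d,\ \tfrac1\gamma,\ \tfrac1\varepsilon,\ \log\tfrac1\sigma,\ \log\tfrac1\delta\big).$$

**Remark 1.** The anchors use $O(\gamma^{-1}\log\frac2\delta)$ raw pairs. Every other access to the data is a $2$-wise statistical query with inverse-polynomial tolerance. For fixed $\gamma$ and $\delta$, the algorithm thus lies in the model of Theorem 3.

***Proof sketch.*** Let $a=(1-(1+\gamma)^{-1/3})^2$, which is at least $\gamma^2/25$. The first lemma says that swapping gives an almost pure baseline that covers a whole rectangle of mismatched pairs.

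**Lemma 2.** Suppose $\tau_1\le a/2$. Then $\widetilde Q$ is within total variation distance $2\tau_1/a$ of a distribution $Q^\star$ carried by mismatched pairs. For some label $e$, this distribution satisfies $Q^\star\ge\gamma^2X_e\otimes Y_{-e}$.

The second contrast separates this rectangle from the matched pairs. A typical row and column of the rectangle then classify the two views.

**Lemma 3.** Suppose $P(R_2)\le\tau_2$ and $Q^\star(R_2)\ge1-3\tau_2$. Then, with probability at least $\gamma/4$, an anchor gives $P(\pi\ne e\ell)+P(\psi\ne e\ell)\le\zeta$.

Finally, good candidates can be recognized without labels.

**Lemma 4.** Every candidate satisfying the conclusion of Lemma 3 passes step 5. Every candidate that passes step 5 is $\varepsilon$-accurate.

Appendix A.2 proves these lemmas and combines them. ∎

## 5 Failure of Statistical Queries below the Threshold

We now show that Assumption 2 cannot be weakened for either class, even if the other class has exactly independent views.

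**Theorem 3.** Fix $0<\lambda<p<1$. There is $c>0$ such that the following holds for infinitely many $d$, with
$$\Lambda=\frac{c\log^2d}{(\log\log d)^3}.$$
There is a family of distributions on $\mathbb R^d\times\mathbb R^d$ satisfying (1) with $\sigma=d^{-4}$, and Assumption 1 with $p_+=p$, $\lambda_+=\lambda$ and $\lambda_-=1$.

Consider any randomized algorithm that receives at most $\Lambda$ labeled pairs and makes at most $e^{\Lambda}$ statistical queries, each at most $\Lambda$-wise and with tolerance $e^{-\Lambda}$. For some member of the family and some valid answers, with probability $1-o(1)$, both its output $\pi$ and $-\pi$ have error at least $\min(p,1-p)-o(1)$.

***Proof of Theorem 3.*** The label will be a hidden parity, except on rare inputs. We place the dependence on those rare inputs, where it cancels every detectable correlation. Put $m=1-p$. Asymptotics are in $n$, a large multiple of $8$.

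**Hidden sets.** Choose a family $\mathcal I$ of at least $e^{n/16}$ subsets of $[n]$, each of size $n/2$, with $|I\setminus I'|\ge n/8$ for distinct members. A greedy choice works: by Hoeffding's inequality, a random set violates the condition against a fixed set with probability at most $e^{-n/16}$.

For $b\in\{0,1\}^n$, let $j_I(b)=\sum_{i\in I}b_i$. Below, $\mathbb E$ refers to uniform strings, so that $j=j_I(b)$ is binomial with mean $n/4$.

Call $f:\mathbb Z\to\mathbb R$ *invisible* if
$$\sup_{t\in\mathbb Z,\ k\ge n/8}\big|\mathbb E f\big(t+\mathrm{Bin}(k,\tfrac12)\big)\big|\le e^{-\Omega(n)} .$$

**Three functions.** Let $r=\lceil\sqrt{n\log n}\rceil$. Let $\omega(j)$ equal $1$ for $|j-n/4|\le r$, equal $0$ for $|j-n/4|\ge2r$, and be linear in between. Define
$$B(j)=2\cdot\mathbf 1[j\text{ odd}],\qquad N(j)=2\cdot\mathbf 1[j\text{ even}]\,\omega(j)/Z,$$
where $Z$ makes $\mathbb EN=1$. Hoeffding's inequality gives $Z=1-o(1)$. We have $\mathbb EB=1$, and $B-1=-(-1)^j$ is invisible.

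We next build a copy of $N$ on the odd integers. Fix a smooth, even, $2\pi$-periodic function $\kappa$ with $|\kappa|\le1$, with $\kappa=1$ on $[-\pi/4,\pi/4]$, and with $\kappa(\theta+\pi)=-\kappa(\theta)$. Its Fourier coefficients $K(i)$ are real and vanish for even $i$. They satisfy $\sum_iK(i)=1$ and $\sum_i|iK(i)|<\infty$.

The convolution $K*N$ therefore vanishes on even integers. Since $\omega$ is $1/r$-Lipschitz, for odd $j$ we have
$$(K*N)(j)=\frac2Z\sum_iK(i)\,\omega(j-i)=2\omega(j)+o(1),$$
uniformly in $j$.

The Fourier transform of $N-K*N$ is $(1-\kappa)\widehat N$. It vanishes for $|\theta|\le\pi/4$ and is $O(r)$ everywhere. The characteristic function of $t+\mathrm{Bin}(k,\frac12)$ has modulus $|\cos(\theta/2)|^k$, which is at most $\cos^k(\pi/8)$ for $\pi/4\le|\theta|\le\pi$. By Fourier inversion, $N-K*N$ is invisible. In particular, $\xi=\mathbb E[N-K*N]$ is exponentially small.

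Set $\widetilde N=K*N+\xi B$. Then $\mathbb E\widetilde N=1$ and $N-\widetilde N$ is invisible. Moreover, $\widetilde N=B\rho$ for a function $\rho=\omega+o(1)$, uniformly.

**The distributions.** Under $P_I$, the strings $(b,b')$ have density $L_I=L(j_I(b),j_I(b'))$ with respect to the uniform law, where
$$L=B\otimes B+m\,\big(N\otimes N-\widetilde N\otimes\widetilde N\big).$$
Write $\rho'=\rho(j')$. There are three cases:

- If $j$ and $j'$ are both even, $L=mN(j)N(j')$.
- If both are odd, $L=4(1-m\rho\rho')$, which is positive for large $n$.
- If their parities differ, $L=0$.

Also $\mathbb EL=1$ and $L\le9$, so $P_I$ is a distribution. Give the label $-1$ to the even case and $+1$ to the odd case. The negative class has probability $m$ and independent views.

The positive class has probability $p$. Its joint density is $B(j)B(j')(1-m\rho\rho')/p$, and its marginal density is $B(j)(1-m\rho)/p$. The ratio of the joint density to the product of the marginals is
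$$p\cdot\frac{1-m\rho\rho'}{(1-m\rho)(1-m\rho')}.$$
For $\rho,\rho'\in[0,1]$, the numerator exceeds the denominator by $m(\rho+\rho'-(1+m)\rho\rho')\ge0$. Our values of $\rho$ are within $o(1)$ of $[0,1]$, so the ratio is at least $p-o(1)\ge\lambda$. This proves Assumption 1.

**The halfspaces.** Let $T$ be the set of even integers with $\omega>0$, so that $r\le|T|\le2r+1$. The polynomial
$$f_I(b)=\prod_{t\in T}(j_I(b)-t)^2-\tfrac12$$
equals $-\frac12$ on the negative class and is at least $\frac12$ on the positive class.

Let $x$ list all multilinear monomials of degree at most $2|T|$ in the variables $(-1)^{b_i}$. Define $y$ from $b'$ in the same way, and let $d$ be their common dimension. This map does not depend on $I$, and $f_I$ is linear in $x$.

We have $\|x\|=\sqrt d$. By Parseval's identity, the coefficient vector of $f_I$ has norm at most $n^{2|T|}$. Since
$$d\ge\big(n/(2|T|)\big)^{2|T|}\ge n^{2|T|/3},$$
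condition (1) holds with $\sigma=d^{-4}$. Finally, $\log d=\Theta(\sqrt n\log^{3/2}n)$, so $n=\Theta(\log^2d/(\log\log d)^3)$.

**Near-orthogonality.** Write
$$L-1=(B-1)\otimes B+1\otimes(B-1)+m(N-\widetilde N)\otimes N+m\widetilde N\otimes(N-\widetilde N).$$
Each term has an invisible factor and a factor bounded by $3$.

Let $I\ne I'$, and condition on the coordinates in $I'$ of both strings. Then $j_I(b)$ and $j_I(b')$ are independent, and each is a constant plus $\mathrm{Bin}(k,\frac12)$ with $k\ge n/8$. The conditional expectation of $L_I$ is therefore within $\eta=e^{-\Omega(n)}$ of $1$.

Put $q=\lfloor\Lambda\rfloor$ and $G_I=L_I^{\otimes q}-1$. The density $L_{I'}^{\otimes q}$ depends only on coordinates in $I'$, and $\mathbb EG_I=0$. Hence
$$|\mathbb E\,G_IG_{I'}|=|\mathbb E\,G_IL_{I'}^{\otimes q}|\le2q\eta,\qquad \mathbb E\,G_I^2\le9^q .$$

Let $t=e^{-\Lambda}$. For small $c$ we have $t^2\ge4q\eta$. Suppose a query $\phi$ has $|\mathbb E\,\phi G_I|>t$ for $M$ sets $I$. Sum these $G_I$ with the signs of $\mathbb E\,\phi G_I$ and apply Cauchy–Schwarz. This gives
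$$M^2t^2\le M9^q+2q\eta M^2,$$
so $M\le2\cdot9^q/t^2$. For all other $I$, the uniform expectation $\mathbb E\phi$ is a valid answer.

**The output.** Let $\chi_I=(-1)^{j_I}$. The class-conditional densities of $b$ are within $o(1)$ in $L^1$ of $1+\chi_I$ and $1-\chi_I$.

Fix a classifier $\pi$. By Parseval's identity, $|\mathbb E\,\pi\chi_I|\le1/n$ for all but $n^2$ sets $I$. For such a set, the law of $\pi$ is the same in both classes up to $o(1)$. Both $\pi$ and $-\pi$ then have error at least $\min(p,m)-o(1)$.

**Conclusion.** Let the oracle answer $\mathbb E\phi$ whenever that answer is valid, and the true expectation otherwise. Fix the algorithm's coins and labeled pairs, and run it with the answers $\mathbb E\phi$. Call $I$ *exceptional* if some answer is invalid for $P_I$, or if the output has $|\mathbb E\,\pi\chi_I|>1/n$. There are at most $2\cdot9^qe^{3\Lambda}+n^2$ exceptional sets. On every other set, the algorithm fails.

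Now draw $I$ uniformly from $\mathcal I$. Under each $P_I$, the law of a labeled pair is at most $18$ times the uniform law on strings and labels. So $I$ is exceptional with probability at most
$$18^q\,\big(2\cdot9^qe^{3\Lambda}+n^2\big)\,e^{-n/16}.$$
This is $o(1)$ for small $c$. Averaging over $I$ gives the required member of the family. ∎

**Remark 2.** Since $\rho=1+o(1)$ with probability $1-o(1)$, each $P_I$ is within $o(1)$ in total variation of a conditionally independent distribution. Closeness to independence on average therefore cannot replace the pointwise condition (3).

## 6 Related Work

Blum and Mitchell (1998) reduced co-training under conditional independence to learning with label noise, given an initial weak predictor. Balcan and Blum (2010) removed the initial predictor for halfspaces. Abney (2002) and Balcan, Blum and Yang (2004) studied relaxations of independence.

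The closest work is Blum and Mansour (2017). We follow them in studying weak dependence and in treating agreement as a halfspace in $x\otimes y$. Their theorem permits any positive independent fraction on centered data, so Theorem 2 does not subsume it.

The contrast with a baseline, optimized jointly over both views, comes from Xie et al. (2021). Their guarantees assume conditional independence and exact maximization. Assumption 2 plays the role of their requirement that the baseline be sufficiently bad.

Condition (3) makes separating real from shuffled pairs a problem with Massart noise, which Diakonikolas, Gouleakis and Tzamos (2019) first solved efficiently for halfspaces on arbitrary distributions. Their guarantee is error close to the noise bound, whereas the swap needs an almost pure set. Objective (5) is the AdaBoost loss (Freund and Schapire, 1997). Withholding confidently scored examples appears in the Massart booster of Diakonikolas, Impagliazzo et al. (2021).

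Lemma 1 uses a regularized form of Tyler's (1987) iteration. Rescaling to create a margin goes back to Forster (2002) and Dunagan and Vempala (2008). Diakonikolas, Kane and Tzamos (2021) applied it to Massart noise.

Theorem 3 ends with the orthogonality argument of Blum et al. (1994). Representing parity on the central Hamming weights by a low-degree threshold is due to Aspnes et al. (1994). Hiding such a threshold with the help of its tails follows the Massart lower bounds of Diakonikolas and Kane (2022) and Nasser and Tiegel (2022). Our instances must also keep the labels of the two views equal with probability one.

## 7 Discussion

For fixed parameters, Theorems 2 and 3 locate the threshold for co-training halfspaces on arbitrary distributions. With a common independent fraction $\lambda$, it is
$$\lambda=\max(p_+,p_-),$$
which is $1/2$ for balanced classes. This is exactly where weak dependence stops guaranteeing that matched pairs are more likely in real data than in shuffled data.

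The positive result extends to any class represented by halfspaces over polynomially many features of polynomial bit length. Examples are disjunctions, decision lists and polynomial thresholds of fixed degree.

The lower bound is unconditional, but it concerns statistical query algorithms with few raw examples. We have not proved hardness for all polynomial-time algorithms. The boundary case $\lambda_\ell=p_\ell$ is covered by neither theorem.

# Appendix

## A Detailed Proofs

### A.1 Proofs for Section 3

***Proof of Lemma 1.*** Put $\eta=1/(16D)$ and $J=\lceil2\log_2(1/\sigma)\rceil$. We construct invertible matrices $A_0,A_1,\dots$, starting from the identity $A_0=\mathrm{Id}$. Given $A_j$, define
$$z_j=\frac{A_jz}{\|A_jz\|},\qquad w_j=\frac{A_j^{-\top}w}{\|A_j^{-\top}w\|},\qquad \Sigma_j=\mu[z_jz_j^\top].$$
The vector $w_j$ is used only in the analysis.

Entrywise queries give a symmetric estimate of $\Sigma_j$ within $\eta$ in operator norm. Adding $2\eta\,\mathrm{Id}$ gives a matrix $M_j$ with
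$$\Sigma_j+\eta\,\mathrm{Id}\preceq M_j\preceq\Sigma_j+3\eta\,\mathrm{Id}.$$
Compute the Cholesky factorization $M_j=C_jC_j^\top$, and set $A_{j+1}=C_j^{-1}A_j$.

Consider the potential
$$\Gamma_j=\mu\Big[\log\big(\|A_jz\|^2\,\|A_j^{-\top}w\|^2\big)\Big].$$
We have $\Gamma_0=0$. Cauchy–Schwarz and (4) give $\Gamma_j\ge\log\sigma^4$. By Jensen's inequality and $\operatorname{tr}(M_j^{-1}\Sigma_j)\le D$,
$$\Gamma_{j+1}-\Gamma_j=\mu\big[\log z_j^\top M_j^{-1}z_j\big]+\log w_j^\top M_jw_j\le\log D+\log\big(w_j^\top\Sigma_jw_j+3\eta\big).$$
If $w_j^\top\Sigma_jw_j<\eta$, the right side is at most $-\log4$. Since $4^{-(J+1)}<\sigma^4$, some $j\le J$ must have $w_j^\top\Sigma_jw_j\ge\eta$.

For this $j$, the inner product $\langle w_j,z_j\rangle$ has sign $s$ and magnitude at most $1$. Therefore
$$\|\nu[z_j]\|\ge\nu[\langle w_j,z_j\rangle]\ge\beta\,\mu\big[|\langle w_j,z_j\rangle|\big]\ge\beta\eta .$$

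Estimate each of $\nu[z_0],\dots,\nu[z_J]$ to within $\beta\eta/4$ in Euclidean norm. Let $h$ be the longest estimate and $k$ its index. Then $\|h\|\ge3\beta\eta/4$. The function $\phi=\langle h,z_k\rangle/\|h\|$ satisfies $|\phi|\le1$ and
$$\nu[\phi]\ge\|h\|-\frac{\beta\eta}4\ge\frac{\beta\eta}2=\frac{\beta}{32D}.\qquad∎$$

***Proof of Theorem 1.*** Set
$$\theta=\frac\tau8,\qquad \beta=\theta\min\Big\{\theta,\ \frac{e^{-c}-e^{-2c}}2\Big\},\qquad g=\frac\beta{32D}.$$
Start from $F=0$. In each round, let $U=\{\log\theta<F<c\}$ and estimate $(P+Q')(U)$ to within $\theta/2$.

If the estimate is at most $3\theta/2$, stop and return $R=\{F\le\log\theta\}$. Otherwise $(P+Q')(U)\ge\theta$, and we define
$$\mu=\frac{\mathbf 1_U(P+Q')}{(P+Q')(U)},\qquad \nu=\mathbf 1_U\big(e^{-F}P-e^FQ'\big).$$

*The sign condition.* On mismatched pairs in $U$ we have $P=0$, so
$$s\nu=e^FQ'\ge\theta(P+Q').$$
On matched pairs in $U$ we have $Q'\le e^{-3c}P\le P$, so
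$$s\nu\ge e^{-c}P-e^cQ'\ge(e^{-c}-e^{-2c})P\ge\frac{e^{-c}-e^{-2c}}2\,(P+Q').$$
Thus $s\nu\ge\beta\mu$, and Lemma 1 gives $\phi$ with $\nu[\phi]\ge g$. Replace $F$ by $F+\frac g4\phi\mathbf 1_U$.

*Progress.* We use $e^t\le1+t+t^2$ for $|t|\le1$ and, inductively, $\mathcal L(F)\le2$. These give
$$\mathcal L\big(F+\tfrac g4\phi\mathbf 1_U\big)\le\mathcal L(F)-\tfrac g4\nu[\phi]+\tfrac{g^2}{16}\mathcal L(F)\le\mathcal L(F)-\tfrac{g^2}8 .$$
The procedure therefore makes at most $16/g^2$ updates.

Queries to $\mu$ and $\nu$ reduce to queries to $P$ and $Q'$ with polynomial loss in tolerance. Indeed, the normalizer of $\mu$ is at least $\theta$, and the weights in $\nu$ are at most $\max(1/\theta,e^c)$. Membership in $R$ is tested by replaying the updates.

*The returned set.* On stopping, $(P+Q')(U)\le2\theta$. Since $P(R)/\theta\le\mathcal L(F)\le2$, we have $P(R)\le2\theta\le\tau$.

Let $V=\{F\ge c\}$. The sets $R,U,V$ partition the pairs, so $P(V)\ge1-4\theta$. Updates have size at most $\theta$ and occur only below $c$, so $F\le c+\theta$ everywhere. Hence
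$$2\ge e^{-c-\theta}P(V)+e^cQ'(V)\ge e^{-c}(1-5\theta)+e^cQ'(V).$$
This gives $Q'(V)\le2e^{-c}-e^{-2c}+5\theta$. Finally,
$$Q'(R)=1-Q'(V)-Q'(U)\ge(1-e^{-c})^2-7\theta,$$
and $7\theta\le\tau$. ∎

### A.2 Proofs for Section 4

***Proof of Lemma 2.*** By (3), Theorem 1 applies in step 1. It gives $Q(R_1)\ge a/2$ and $P(R_1)\le\tau_1$. By (3) again, the matched part of $R_1$ has $Q$-measure at most $\tau_1$.

In step 2, $(x',y)$ has law $Q$. Define $Q^\star$ as the law of $(x,y')$ given that $(x',y)$ lies in $R_1$ and is mismatched. The extra conditioning removes conditional probability at most $2\tau_1/a$, which bounds the total variation distance. Under this conditioning the two real pairs have different labels, so $(x,y')$ is mismatched.

For a label $k$, let $E_k$ be the event that $(x,y)$ has label $k$, that $(x',y')$ has label $-k$, and that $(x',y)\in R_1$. Then
$$\Pr(E_k)=p_+p_-\,(X_{-k}\otimes Y_k)(R_1).$$
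Apply Assumption 1 to both real pairs. For every measurable set $S$ of pairs,
$$\Pr\big(E_k\text{ and }(x,y')\in S\big)\ge\lambda_+\lambda_-\Pr(E_k)\,(X_k\otimes Y_{-k})(S).$$

The distribution $Q^\star$ conditions on the disjoint union of $E_+$ and $E_-$. Let $E_e$ be the more likely of the two. Then $Q^\star\ge\frac12\lambda_+\lambda_-X_e\otimes Y_{-e}$. The claim follows because $\lambda_k\ge p_k+\gamma\ge2\gamma$. ∎

***Proof of Lemma 3.*** By Lemma 2 and Assumption 1,
$$(X_e\otimes Y_{-e})(R_2^c)\le\frac{3\tau_2}{\gamma^2},\qquad (X_k\otimes Y_k)(R_2)\le\frac{P(R_2)}{p_k\lambda_k}\le\frac{\tau_2}{\gamma^2}\quad(k=\pm1).$$
With probability $p_+p_-\ge\gamma/2$, the anchor has labels $(e,-e)$. Condition on this event, so that $(x_0,y_0)\sim X_e\otimes Y_{-e}$.

If $x$ has label $e$, then $\pi(x)\ne e\ell$ exactly when $(x,y_0)\notin R_2$. If $x$ has label $-e$, then $\pi(x)\ne e\ell$ exactly when $(x,y_0)\in R_2$. The expected error of $\pi$ is therefore at most $3\tau_2/\gamma^2$. The same argument with $x_0$ bounds the expected error of $\psi$.

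The expected sum of the errors is at most $6\tau_2/\gamma^2=\zeta/2$. By Markov's inequality, the sum is at most $\zeta$ with conditional probability at least $1/2$. ∎

***Proof of Lemma 4.*** A candidate satisfying the conclusion of Lemma 3 has $P(\pi\ne\psi)\le\zeta$ and $P(\pi=1)\in[\gamma-\zeta,\,1-\gamma+\zeta]$. It passes because $2\zeta\le\gamma/2$.

Conversely, a passing candidate has $P(\pi\ne\psi)\le3\zeta$. Put $\alpha_k=X_k(\pi=1)$ and $\alpha'_k=Y_k(\psi=1)$. Assumption 1 gives
$$3\zeta\ge\sum_kp_k\lambda_k\big(\alpha_k(1-\alpha'_k)+(1-\alpha_k)\alpha'_k\big)\ge\gamma\sum_kp_k\min(\alpha_k,1-\alpha_k).$$
So $\pi$ agrees with some function of the label, except with probability at most $3\zeta/\gamma$.

That function is not constant, because each value of $\pi$ has probability at least $\gamma/2-\zeta>3\zeta/\gamma$. It is therefore $\ell$ or $-\ell$. Against the same function, $\psi$ has error at most $3\zeta/\gamma+3\zeta\le\varepsilon$. ∎

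***Proof of Theorem 2.*** Let $t_2\le1$ be the tolerance that Theorem 1 requires for the parameters of step 3. It does not depend on $\tau_1$. Set $\tau_1=at_2/8$. Suppose first that every statistical query is answered within its tolerance.

Queries to $Q$ are $2$-wise statistical queries. An expectation under $\widetilde Q$ is a ratio of two $2$-wise expectations, with denominator $Q(R_1)\ge a/2$. It can therefore be estimated to within $t_2/2$ using inverse-polynomial tolerance. By Lemma 2, it differs from the expectation under $Q^\star$ by at most $4\tau_1/a=t_2/2$.

Step 3 is thus a valid run of $\mathrm{Contrast}$ on $Q^\star$. The hypothesis of Theorem 1 holds because $Q^\star$ vanishes on matched pairs. We obtain
$$P(R_2)\le\tau_2,\qquad Q^\star(R_2)\ge(1-\tau_2)^2-\tau_2\ge1-3\tau_2 .$$
By Lemma 3, some anchor gives a good candidate with probability at least $1-\delta/2$. By Lemma 4, step 5 then returns an $\varepsilon$-accurate pair.

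The number of queries, their evaluation times and their inverse tolerances are polynomial in the stated parameters. Answer each query with fresh pairs. By Hoeffding's inequality and a union bound, polynomially many pairs make all answers valid with probability at least $1-\delta/2$. ∎
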